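# ON THE LIMITS OF MEAN SQUARE AVERAGING FOR COUPLED CONTROLLED STOCHASTIC DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider singularly perturbed controlled stochastic differential equations (CSDE) whose fast subsystem depends on the slow variables. The coefficients are Lipschitz, the fast drift is dissipative, the slow drift and the fast diffusion are bounded, and the slow diffusion matrix $\sigma$ is constant. Every frozen fast system satisfies the strong approximation condition of Borkar and Gaitsgory. We show that their mean square averaging theorem extends to all such systems if and only if $\sigma$ is nonsingular. For each singular $\sigma$ there is a smooth counterexample. If, in addition, there are at least three slow variables or $\sigma$ has corank at least two, the slow motions can stay a fixed distance from every solution of the averaged system. The positive half rests on a Filippov type theorem for differential inclusions with nondegenerate additive noise and a bounded, Borel, convex compact valued right-hand side.

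**Key words.** singularly perturbed controlled stochastic differential equations, limit occupational measures sets, averaging method, stochastic differential inclusions, regularization by noise

**AMS subject classifications.** 34C29, 34A60, 60H10, 93C70

## 1. Introduction

In this paper we determine how far the averaging theorem of Borkar and Gaitsgory [5, Theorem 5.1] extends to systems with additive slow noise in which the slow variables enter the fast equation. That theorem concerns a fast subsystem that evolves on its own. It states that every slow motion is close in mean square to a solution of the averaged system, that every solution of the averaged system is close to a slow motion, and that the optimal values converge. Remark 6 of [5] announces a similar statement for coupled systems without specifying its hypotheses, and the subject is pursued in [6].

The natural hypothesis is that the conditions of [5] hold for each frozen value $z$ of the slow variables. The set $V(z)$ of averaged velocities is then continuous in $z$, but it need not be Lipschitz. The trajectory approximation results for controlled systems that we know of recover all averaged solutions through a Lipschitz or one-sided Lipschitz condition and an estimate in the spirit of Filippov [9] (see, e.g., [8], [10], [11]). We show that such a condition can be dispensed with exactly when the slow noise is nondegenerate.

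It is known from deterministic problems that a non-Lipschitz averaged system may cause nonuniqueness and loss of convergence (see [2], [3]). In that setting, however, slow motions still approach the *set* of averaged solutions, by compactness [3], [16]. We construct an example in which this half of the theorem fails as well. It combines a funnel of solutions with a random selection of the kind studied by Bafico and Baldi [4]. The obstruction is nonanticipativity. It differs from the familiar failure of strong averaging when $\sigma$ depends on the fast variables (see, e.g., [17]).

For nondegenerate noise and no control, Lipschitz continuity can be replaced by the theorem of Zvonkin [18] and Veretennikov [14]; see [15] for averaging. Convergence of optimal values can be studied through the Hamilton–Jacobi–Bellman equation [1], [2]. Neither approach gives approximation of arbitrary controlled trajectories, because an adapted control makes the drift a random field correlated with the noise. We therefore prove a set-valued counterpart of the Zvonkin–Veretennikov theorem, which to our knowledge is new. Its proof uses Gaussian integration by parts on dyadic time scales, an idea familiar from Davie [7] and Lê [13]. The additional ingredient is a convexity inequality that allows the scales to be summed in squares.

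Section 2 contains the assumptions. The examples are given in section 3, the theorem on inclusions in section 4, and the averaging theorem in section 5. The corresponding proofs occupy sections 6, 7, and 8.

## 2. Preliminaries

Consider on $[0,T]$ the system

$$dy^\epsilon=\frac1\epsilon a(u,y^\epsilon,z^\epsilon)\,dt+\frac1{\sqrt\epsilon}b(y^\epsilon,z^\epsilon)\,dB_1,\qquad dz^\epsilon=g(u,y^\epsilon,z^\epsilon)\,dt+\sigma\,dB_2, \tag{2.1}$$

with nonrandom initial values $y_0\in R^m$, $z_0\in R^n$ and a constant $n\times n$ matrix $\sigma$. Here $(B_1,B_2)$ is a standard Brownian motion with respect to a complete right continuous filtration $\{\mathcal F_t\}$. Admissible controls are the progressively measurable processes with values in a compact metric space $U$.

*Assumption 1.* The functions $a,b,g$ are continuous and are Lipschitz in $(y,z)$ uniformly in $u$. The functions $b$ and $g$ are bounded, and $y\cdot a(u,y,z)\le C-c|y|^2$ for all $(u,y,z)$.

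Throughout, $c$ and $C$ denote positive constants that may change from line to line. The *frozen system* is

$$dy(\tau)=a(u(\tau),y(\tau),z)\,d\tau+b(y(\tau),z)\,dW(\tau),\qquad z=\text{const}. \tag{2.2}$$

Assumption 1 gives it the moment bounds required in [5], uniformly in $z$. In particular, $E|y(\tau)|^2\le C(1+E|y(0)|^2)$.

*Assumption 2.* For each $z$, system (2.2) satisfies the strong $h$-approximation condition (S-$h$-AC) for every vector $h$ of the bounded Lipschitz test functions used in [5, (3.1)]. That is, on any stochastic basis, for any admissible pair $(u',y')$ and any initial value $y''(0)$, there is an admissible pair $(u'',y'')$ such that

$$E\Big|\frac1S\int_0^S\big(h(u',y')-h(u'',y'')\big)d\tau\Big|\le\nu_{h,z}(S)\big(1+E|y'(0)|^4+E|y''(0)|^4\big),$$

where $\nu_{h,z}(S)\to0$ as $S\to\infty$.

By [5, Theorem 4.1], the limit occupational measures set of (2.2) is the set $D(z)$ of its stationary marginal distributions. Put

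$$V(z)=\Big\{\int g(u,y,z)\,\mu(du,dy):\ \mu\in D(z)\Big\}.$$

This set is convex and compact. Let $A_S(u,y,z)$ be the average of $g$ over $[0,S]$ along the solution of (2.2) with $y(0)=y$, and let $d$ denote the distance from a point to a set. We use Assumption 2 only through Corollaries 4.4 and 4.5 of [5]. They state that, for each $z$ and $R$, as $S\to\infty$,

$$\sup_{|y|\le R}\ \sup_u E\,d\big(A_S(u,y,z),V(z)\big)\to0, \tag{2.3}$$

$$\sup_{|y|\le R}\ \sup_{v\in V(z)}\ \inf_u E\,|A_S(u,y,z)-v|\to0. \tag{2.4}$$

The proof of (2.3) concerns only laws, so its supremum may include all stochastic bases. In (2.4) we use the filtration of $W$.

A *solution of the averaged system* is a process

$$z(t)=z_0+\int_0^tv(s)\,ds+\sigma B_2(t),\qquad v(t)\in V(z(t))\ \text{ a.e.}, \tag{2.5}$$

with $v$ progressively measurable. For a Lipschitz function $G$, let $G^*_\epsilon$ and $G^*_{av}$ be the infima of $EG(z^\epsilon(T))$ and $EG(z(T))$. We study the following properties as $\epsilon\to0$, with $z^\epsilon$ ranging over the slow motions of (2.1) and $z$ over the solutions of (2.5):

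- **(I)** $\ \sup_{z^\epsilon}\inf_{z}E\sup_{t\le T}|z^\epsilon(t)-z(t)|^2\to0$;
- **(II)** $\ \sup_{z}\inf_{z^\epsilon}E\sup_{t\le T}|z^\epsilon(t)-z(t)|^2\to0$;
- **(III)** $\ G^*_\epsilon\to G^*_{av}$ for every Lipschitz $G$.

In [5] the supremum over $t$ stands outside the expectation. Our lower bounds hold at $t=T$ and so apply to either formulation.

## 3. Failure of averaging under degenerate slow noise

Let $\sigma$ be singular, and take a unit vector $e$ with $\sigma^Te=0$. Write $x=e\cdot z$ and $w=z-xe$. We fix three functions:

- $\psi(s)=s^3/(1+s^2)$;
- a smooth bounded odd function $\chi$ with $0\le\chi'\le1$ and $\chi(s)=s$ for $|s|\le1$;
- a smooth bounded Lipschitz function $b_0$ that vanishes on $(-\infty,\frac12]$ and is positive elsewhere.

Consider the uncontrolled system

$$\begin{aligned}
dy_1&=\frac1\epsilon\big[\chi(x)-q(w)\chi(y_1)-\psi(y_1)\big]dt+\frac1{\sqrt\epsilon}b_0(y_2)\,dB_{1,1},\\
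dy_2&=-\frac1\epsilon y_2\,dt,\\
dz&=\big(\chi(y_1)e+e'\big)dt+\sigma\,dB_2,\qquad z_0=0.
\end{aligned}\tag{3.1}$$

Here $e'\perp e$ is a constant vector, and either $q\equiv0$ or $q(w)=|w|^4/(1+|w|^4)$.

**Theorem 3.1.** *System (3.1) satisfies Assumptions 1 and 2, with $\nu_{h,z}(S)\le C_hS^{-1/2}$ uniformly in $z$.*

(i) *For every singular $\sigma$, one can choose $q,e',y_0$ so that* (II) *and* (III) *fail.*

(ii) *Let $\sigma$ be singular, and let $n\ge3$ or $\operatorname{rank}\sigma\le n-2$. Then one can choose $q,e',y_0$ so that, for all sufficiently small $\epsilon$ and every solution $z$ of (2.5),*

$$E|z^\epsilon(T)-z(T)|^2\ge c>0. \tag{3.2}$$

*The constant $c$ does not depend on the stochastic basis. In particular,* (I) *fails.*

The proof is in section 6.

*Remark 1.* Part (i) is the classical Peano phenomenon. In part (ii), an averaged solution must choose the sign of $x$ at time zero, whereas the perturbed system chooses it slightly later, using fresh noise. Enlarging the probability space does not remove this gap.

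## 4. Approximate solutions of stochastic differential inclusions

In this section $V$ is any Borel map from $R^n$ to the nonempty convex compact subsets of the ball $\{|v|\le M\}$. A *selection* is a Borel function $\beta$ with $\beta(x)\in V(x)$ for all $x$. We recall the theorem of [14]: if $\sigma$ is nonsingular and $\beta$ is bounded and Borel, then $dZ=\beta(Z)dt+\sigma dB$ has a strong solution, and pathwise uniqueness holds.

**Theorem 4.1.** *Let $\sigma$ be nonsingular, and fix $z_0$, $T$, and $\delta>0$. There exist $\eta>0$, a finite partition $\{s_k\}$ of $[0,T]$, and a finite set $\mathcal B$ of selections with the following property. Suppose that, on some stochastic basis,*

$$X(t)=z_0+\int_0^tv\,ds+\sigma B(t),\qquad |v|\le M,\qquad E\int_0^Td\big(v(t),V(X(t))\big)dt\le\eta, \tag{4.1}$$

*with $v$ progressively measurable. Then there are $\mathcal F_{s_k}$-measurable elements $\beta_k$ of $\mathcal B$ such that the solution of*

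$$dZ=\beta_k(Z)\,dt+\sigma\,dB\quad\text{on }[s_k,s_{k+1}),\qquad Z(0)=z_0, \tag{4.2}$$

*satisfies $E\sup_{t\le T}|X(t)-Z(t)|\le\delta$. If $V$ is continuous in the Hausdorff metric, the elements of $\mathcal B$ can be taken continuous.*

The proof is in section 7.

*Remark 2.* The process $Z$ solves the inclusion exactly and is driven by the same Brownian motion as $X$. Girsanov's theorem by itself gives closeness only in law.

## 5. Application in averaging of coupled systems

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let $\sigma$ be nonsingular. Then* (I), (II), *and* (III) *hold.*

The proof is in section 8. No uniformity in $z$ is required in Assumption 2. Together with Theorem 3.1, this gives the following characterization.

**Corollary 5.2.** *Let $\sigma$ be a constant $n\times n$ matrix. Properties* (I)–(III) *hold for all systems (2.1) satisfying Assumptions 1 and 2 if and only if $\det\sigma\ne0$. The same equivalence holds for* (II) *alone, for* (III) *alone, and, when $n\ge3$, for* (I) *alone.*

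*Remark 3.* We do not decide whether (I) alone always holds when $(n,\operatorname{rank}\sigma)$ equals $(1,0)$ or $(2,1)$. State dependent $\sigma$ is not treated.

## 6. Proofs for section 3

*Proof of Theorem 3.1.* Assumption 1 is immediate. The equation

$$q(w)\chi(Y)+\psi(Y)=\chi(x)$$

has a unique root $Y(z)$. This root is bounded and continuous, vanishes when $x=0$, and is locally Lipschitz wherever $q(w)>0$.

In the frozen system the noise vanishes after time $\tau_0=\log^+(2|y_2(0)|)$. Since $\psi'(s)\ge c\min(s^2,1)$, the difference $r=y_1-Y(z)$ then satisfies $r\dot r\le-c\min(r^4,r^2)$. Hence $|r(\tau)|\le C(1+\tau-\tau_1)^{-1/2}$ for $\tau\ge\tau_1$, where $\tau_1=\tau_0+C\log(2+|y_1(\tau_0)|)$. Also $E\tau_1\le C(1+E|y(0)|^2)$. For bounded Lipschitz $h$ it follows that

$$E\Big|\frac1S\int_0^Sh(y(\tau))\,d\tau-h(Y(z),0)\Big|\le C_hS^{-1/2}\big(1+E|y(0)|^2\big).$$

This proves Assumption 2 and shows that $V(z)=\{\chi(Y(z))e+e'\}$. In both (3.1) and (2.5) we have $w(t)=e't+\sigma B_2(t)$. The averaged equation for $x$ is

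$$\dot x=\chi\big(Y(xe+w(t))\big),\qquad x(0)=0. \tag{6.1}$$

(i) Take $q\equiv0$, $e'=0$, and $y_0=(0,0)$. Then $x^\epsilon\equiv0$. The right-hand side of (6.1) is positive for $x>0$ and is at least $x^{1/3}$ for small $x>0$. Thus (6.1) has a nonrandom solution with $x(T)>0$. Property (II) fails, and (III) fails for $G(z)=-e\cdot z$.

(ii) Take $q(w)=|w|^4/(1+|w|^4)$ and $y_0=(0,1)$. If $\operatorname{rank}\sigma\le n-2$, let $e'\perp e$ be a unit vector with $\sigma^Te'=0$, so that $e'\cdot w(t)=t$. Otherwise $\operatorname{rank}\sigma\ge2$, and we take $e'=0$. In both cases, almost surely $w(t)\neq0$ for all $t>0$.

Equation (6.1) is therefore locally Lipschitz in $x$ for $t>0$, and zero is one of its solutions. For any solution, $\operatorname{sign}x(t)\in\{-1,0,1\}$ is thus the same for all $t>0$. By right continuity this sign is $\mathcal F_0$-measurable, so it is independent of $(B_1,B_2)$.

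On the other hand, $x^\epsilon(T)$ is a function of $(B_1,B_2)$, and it changes sign when $B_1$ does. Suppose that, for some $c_1,c_2>0$ and all small $\epsilon$,

$$P\big(x^\epsilon(T)\ge c_1\big)\ge c_2. \tag{6.2}$$

Considering the events $\{x(T)\le0\}$ and $\{x(T)>0\}$ separately, we then obtain (3.2) with $c=c_1^2c_2$.

It remains to prove (6.2). The fast noise stops at $t_*=\epsilon\log2$. On the fast time interval $[0,\log2]$, the pair $(y_1,x/\epsilon)$ converges in law to $(y,\int\chi(y)d\tau)$, where

$$dy=-\psi(y)\,d\tau+b_0(e^{-\tau})\,dW,\qquad y(0)=0.$$

By the support theorem, the event $\{y_1(t_*)>\frac12,\ x(t_*)>0\}$ has probability at least $2c_2>0$ for small $\epsilon$. Since $|w(t)|^4=o(t)$ almost surely as $t\to0$, there is $t_0\in(0,\min(T,1)]$ such that

$$P\big(q(w(t))\le t/8\ \text{ for all }t\le t_0\big)\ge1-c_2.$$

We work on the intersection of these two events.

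After $t_*$ the pair $(x,y_1)$ solves the cooperative system

$$\dot x=\chi(y_1),\qquad \epsilon\dot y_1=\chi(x)-q(w(t))\chi(y_1)-\psi(y_1),$$

and it stays in the positive quadrant. Put $t_1=2\sqrt\epsilon$. On $[t_*,t_1]$ we have $\epsilon\dot y_1\ge-\sqrt\epsilon\,y_1-y_1^3$, that is,

$$\epsilon\frac d{dt}y_1^{-2}\le2\sqrt\epsilon\,y_1^{-2}+2.$$

Hence $y_1\ge c\epsilon^{1/4}$ on this interval, and $x(t_1)\ge c\epsilon^{3/4}$.

For a small $\gamma\in(0,\frac12]$ independent of $\epsilon$, the pair $\underline x=\gamma t^{3/2}/2$, $\underline y=\gamma t^{1/2}$ therefore lies below $(x,y_1)$ at $t_1$. It is a subsolution on $[t_1,t_0]$, because $\dot{\underline x}=\frac34\underline y\le\chi(\underline y)$ and

$$\epsilon\dot{\underline y}\le\frac{\gamma t^{3/2}}8\le\gamma t^{3/2}\Big(\frac12-\frac18-\gamma^2\Big)\le\chi(\underline x)-q\chi(\underline y)-\psi(\underline y).$$

Comparison gives $x(T)\ge x(t_0)\ge\gamma t_0^{3/2}/2$, which proves (6.2). □

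## 7. Proofs for section 4

A linear change of variables reduces the theorem to $\sigma=I$. Constants in this section depend only on $n$ and $M$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$.

We shall compare the inclusion with a discrete control system of step $\Delta$. That system has Lipschitz constant of order $\Delta^{-1/2}$. The main point is that suitably controlled errors nevertheless at most double over a time of order $1/(\log\Delta^{-1}\log\log\Delta^{-1})$.

Let $\gamma_s$ be the density of $N(0,sI)$. With convolutions taken in $x$, put

$$H(x,p)=\max_{v\in V(x)}p\cdot v,\qquad \kappa=\frac1\Delta\int_\Delta^{2\Delta}\gamma_s\,ds,\qquad H_\Delta=\kappa*H.$$

Then $H_\Delta=\gamma_\Delta*H'$, where $H'=\Delta^{-1}\int_0^\Delta\gamma_s*H\,ds$. The function $H'(x,\cdot)$ is the support function of a convex compact set $V'(x)\subset\{|v|\le M\}$. We write $\nabla$ for the gradient in $x$.

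For a number $N$ of steps and a random sequence $F_0,\dots,F_{N-1}$, set

$$L=3+\log_2N,\qquad \theta=(N\Delta\,L\log L)^{1/2},\qquad [F]^2=\max_{d\ge1}\frac1d\sum_{k=d}^{N-1}E|F_k-F_{k-d}|^2.$$

**Lemma 7.1.** *Let $x_k$ be adapted to a filtration $\{\mathcal F_k\}$, with $x_{k+1}-x_k$ independent of $\mathcal F_k$ and distributed as $N(0,\Delta I)$. For every bounded adapted $R^n$-valued sequence $F_k$,*

$$\Big|\Delta\sum_{k<N}E\,\nabla H_\Delta(x_k,F_k)\Big|\le C\theta\Big(\max_k\|F_k\|_\infty+[F]\Big). \tag{7.1}$$

*Proof.* Fix $k$ and a unit vector $e$, and write $F=F_k$, $x=x_{k+1}$. For $0\le j\le J=\lfloor\log_2(k+1)\rfloor$, define

$$k_j=k+1-2^j,\qquad \ell_j=(2^j\Delta)^{1/2},\qquad s_j=\ell_j^{-2}\,e\cdot(x-x_{k_j}),$$

$$F^j=F_{k_j},\qquad a_j=\ell_j^{-1}\|F-F^j\|_2,\qquad \mathcal G_j=\mathcal F_{k_j}\vee\sigma(x).$$

The $\sigma$-fields $\mathcal G_j$ decrease with $j$. For $j\ge1$ let $\delta_j=E[\,\cdot\,|\mathcal G_{j-1}]-E[\,\cdot\,|\mathcal G_j]$ and $\xi_j=s_{j-1}-s_j$. The variable $\xi_j$ is $\mathcal G_{j-1}$-measurable. It is proportional to the difference of two adjacent Gaussian increments of equal length, so it is independent of $\mathcal G_j$ and has law $N(0,\ell_j^{-2})$.

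Choose $v\in V'(x)$ as a Borel function of $(x,F)$ with $F\cdot v=H'(x,F)$. Differentiating the Gaussian kernel and telescoping, we get

$$\begin{aligned}
E\,\partial_eH_\Delta(x_k,F)&=E[s_0F\cdot v]\\
&=E[s_JF^J\cdot v]+\sum_{j=1}^JE[s_{j-1}(F^{j-1}-F^j)\cdot v]+\sum_{j=1}^JE[\xi_jF^j\cdot v].
\end{aligned}\tag{7.2}$$

The first term is bounded by $C\|F^J\|_\infty((k+1)\Delta)^{-1/2}$. Put $A_k=(\sum_ja_j^2)^{1/2}$.

*The first sum.* Let $k_{-1}=k+1$ and $u_i=E[v|\mathcal F_{k_{i-1}}]-E[v|\mathcal F_{k_i}]$. Then $\sum_i\|u_i\|_2^2\le M^2$. Split $x-x_{k_j}$ into the increments $x_{k_{i-1}}-x_{k_i}$. The conditional Cauchy–Schwarz inequality gives

$$\ell_j\big\|E[s_jv|\mathcal F_{k_j}]\big\|_2\le\sum_{i=0}^j2^{(i-j)/2}\|u_i\|_2.$$

The squares of the right-hand sides have sum at most $C$. The variable $F^{j-1}-F^j$ is $\mathcal F_{k_{j-1}}$-measurable and has $L^2$ norm at most $\ell_j(a_j+a_{j-1})$. The first sum in (7.2) is therefore bounded by $CA_k$.

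*The second sum.* Fix $j$, and write

$$\bar F=E[F|\mathcal G_j],\qquad\bar v=E[v|\mathcal G_j],\qquad\tilde F=F-\bar F,\qquad\tilde v=v-\bar v.$$

We have $\|\bar F-F^j\|_2\le\ell_ja_j$ and $E[\xi_jv|\mathcal G_j]=E[\xi_j\delta_jv|\mathcal G_j]$. Replacing $F^j$ by $\bar F$ in the $j$th term thus costs at most $a_j\|\delta_jv\|_2$. These errors sum to at most $MA_k$.

Consider the gap $\Gamma=H'(x,\bar F)-\bar F\cdot v\ge0$. Since $\xi_j$ is centered and independent of $\mathcal G_j$, we have $E[\xi_j\bar F\cdot v]=-E[\xi_j\Gamma]$. Jensen's inequality gives

$$H'(x,\bar F)\le E[F\cdot v|\mathcal G_j]=\bar F\cdot\bar v+E[\tilde F\cdot\tilde v|\mathcal G_j].$$

By convexity $\bar v\in V'(x)$. Hence $F\cdot\tilde v\ge0$, that is, $-\bar F\cdot\tilde v\le\tilde F\cdot\tilde v$. Consequently

$$0\le\Gamma\le\tilde F\cdot\tilde v+E[\tilde F\cdot\tilde v|\mathcal G_j]. \tag{7.3}$$

Put $\omega_j=\ell_j(|\xi_j|+E|\xi_j|)$. By (7.3),

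$$|E[\xi_j\Gamma]|\le\ell_j^{-1}E[\omega_j\tilde F\cdot\tilde v]=\ell_j^{-1}\sum_{i=1}^jE[\omega_j\,\delta_iF\cdot\delta_iv].$$

The cross terms vanish because $\omega_j$ is $\mathcal G_{j-1}$-measurable. Also $\|\delta_iF\|_2\le\ell_ia_i$, since $F^i$ is $\mathcal G_i$-measurable. Let $\omega=\max_j\omega_j$. Using $\sum_{j\ge i}\ell_j^{-1}\le C\ell_i^{-1}$, we bound the sum over $j$ by

$$C\sum_ia_i\|\omega\,\delta_iv\|_2\le CA_k\|\omega\|_4\Big\|\Big(\sum_i|\delta_iv|^2\Big)^{1/2}\Big\|_4\le CA_k\sqrt{\log L}.$$

The last step uses Burkholder's inequality, the bound $|v|\le M$, and the usual estimate for a maximum of at most $L$ Gaussian variables.

We have shown that

$$|E\,\partial_eH_\Delta(x_k,F_k)|\le C\max_i\|F_i\|_\infty((k+1)\Delta)^{-1/2}+CA_k\sqrt{\log L}.$$

By the definition of $[F]$, we have $\Delta\sum_kA_k^2\le L[F]^2$. Summation over $k$ and the Cauchy–Schwarz inequality give (7.1). □

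From now on $t_k=t_0+k\Delta$, $\mathcal F_k=\mathcal F_{t_k}$, and $\Delta B_k=B(t_{k+1})-B(t_k)$.

**Lemma 7.2.** *There is $\theta_0\in(0,1]$ with the following property. Let $z_{k+1}=z_k+\Delta v_k+\Delta B_k$, with $z_k,v_k$ adapted and $|v_k|\le M$. Let $p_N$ be $\mathcal F_N$-measurable with $|p_N|\le1$, and let*

$$\bar p_k=E[p_{k+1}|\mathcal F_k],\qquad p_k=\bar p_k+\Delta\nabla H_\Delta(z_k,\bar p_k). \tag{7.4}$$

*If $\theta\le\theta_0$, then $|p_k|\le2$ almost surely for all $k$.*

*Proof.* The number $\Pi=\max_k\|p_k\|_\infty$ is finite. It suffices to prove that, for $\theta\le1$,

$$|Ep_0|\le1+C\theta\Pi. \tag{7.5}$$

Indeed, the same estimate then applies from any starting index $k$ and conditionally on any event of $\mathcal F_k$. Hence $\Pi\le1+C\theta\Pi$.

Let

$$\Lambda_k=\exp\sum_{i<k}\big(v_i\cdot\Delta B_i+\Delta|v_i|^2/2\big),\qquad dQ=\Lambda_N^{-1}dP.$$

Under $Q$, the sequence $z_k$ is a Gaussian random walk as in Lemma 7.1. Let $\tau$ be the minimum of $N$ and the first $k$ with $\Lambda_k>2$. Doob's inequality for the $P$-martingale $\Lambda_k^{-1}-1$ gives $P(\tau<N)\le CN\Delta$.

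Put $\pi_k=1_{\{k<\tau\}}\Lambda_k\bar p_k$, so that $|\pi_k|\le2\Pi$. By (7.4) and the positive homogeneity of $H_\Delta$ in $p$,

$$Ep_0=Ep_\tau+\Delta\sum_{k<N}E_Q\nabla H_\Delta(z_k,\pi_k),\qquad |Ep_\tau|\le1+CN\Delta\,\Pi. \tag{7.6}$$

We next estimate $[\pi]$, computed under $Q$. For $k\le N-2$, Bayes' formula gives

$$\pi_k=E_Q\big[\pi_{k+1}+\Delta\nabla H_\Delta(z_{k+1},\pi_{k+1})+\rho_{k+1}\,\big|\,\mathcal F_k\big],$$

where $\rho_k=1_{\{\tau=k\}}\Lambda_kp_k$ and $\sum_kE_Q|\rho_k|\le\Pi$. Therefore

$$E_Q|\pi_k-\pi_{k-d}|^2=E_Q|\pi_k|^2-E_Q|\pi_{k-d}|^2+2\sum_{i=k-d+1}^kE_Q\,\pi_{k-d}\cdot\big(\Delta\nabla H_\Delta(z_i,\pi_i)+\rho_i\big).$$

Sum over $d\le k<N$ and divide by $d$. The telescoping terms and the terms containing $\rho_i$ contribute at most $8\Pi^2$. The remainder is twice the average, over $1\le r\le d$, of

$$\Delta\sum_{i\in I_r}E_Q\,\pi_{i-r}\cdot\nabla H_\Delta(z_i,\pi_i),\qquad I_r=[r,\,N-1-d+r]. \tag{7.7}$$

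Split each coordinate of $\pi_{i-r}$ into its positive and negative parts. By homogeneity, (7.7) is a signed sum of $2n$ coordinates of expressions of the form (7.1), with

$$F_i=1_{\{i\in I_r\}}(\pi_{i-r})_l^\pm\,\pi_i.$$

These sequences are adapted and bounded by $4\Pi^2$. They satisfy $[F]\le C(\Pi[\pi]+\Pi^2)$, since at any lag $d'$ the cutoff affects at most $2d'$ differences. Lemma 7.1 now yields

$$[\pi]^2\le8\Pi^2+C\theta\big(\Pi^2+\Pi[\pi]\big).$$

Thus $[\pi]\le C\Pi$. Applying Lemma 7.1 to the sum in (7.6) proves (7.5). □

Let $\mathcal S\subset L^\infty(R^n;R^n)$ be the set of equivalence classes of selections. It is convex, and it is compact and metrizable in the weak* topology. The functions $\kappa*\beta$, $\beta\in\mathcal S$, are smooth and bounded by $M$, with Lipschitz constant at most $C\Delta^{-1/2}$. They and their gradients are jointly continuous in $(\beta,x)$.

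Consider the discrete system

$$z_{k+1}=z_k+\Delta(\kappa*\beta_k)(z_k)+\Delta B_k \tag{7.8}$$

with adapted $\mathcal S$-valued controls $\beta_k$. Fix an integrable $\mathcal F_N$-measurable target $\zeta$, and let $\varphi(x)=(|x-\zeta|^2+\Delta^2)^{1/2}$. For an integrable $\mathcal F_k$-measurable $\xi$, let $\Phi_k(\xi)$ be the infimum of $E\varphi(z_N)$ over the solutions of (7.8) with $z_k=\xi$.

**Lemma 7.3.** *The infimum is attained. If $\theta\le\theta_0$, then*

$$|\Phi_k(\xi)-\Phi_k(\xi')|\le2E|\xi-\xi'|.$$

*Proof.* Define $\varphi_N=\varphi$ and

$$\varphi_k(x)=\min_{\beta\in\mathcal S}E\big[\varphi_{k+1}(x+\Delta\kappa*\beta(x)+\Delta B_k)\,\big|\,\mathcal F_k\big].$$

By backward induction, these random functions have Lipschitz versions with nonrandom constants. Compactness of $\mathcal S$ gives measurable minimizers, and these form an optimal control.

Along an optimal solution put

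$$p_N=-\nabla\varphi(z_N),\qquad \bar p_i=E[p_{i+1}|\mathcal F_i],\qquad p_i=\bar p_i+\Delta\nabla(\bar p_i\cdot\kappa*\beta_i)(z_i).$$

Let $\beta'$ be an $\mathcal F_i$-measurable element of $\mathcal S$. Replace $\beta_i$ by $\beta_i+\lambda(\beta'-\beta_i)$, keep the other controls fixed, and differentiate the cost at $\lambda=0+$. Optimality gives

$$E\big[\bar p_i\cdot\kappa*(\beta'-\beta_i)(z_i)\big]\le0.$$

Choose $\beta'$ with $\bar p_i\cdot\beta'(x)=H(x,\bar p_i)$. Since $\kappa>0$, it follows that almost surely $\bar p_i\cdot\beta_i(x)=H(x,\bar p_i)$ for almost every $x$. Hence $p_i$ solves (7.4), and $|p_k|\le2$ by Lemma 7.2.

Using the same controls from the initial value $\xi+\lambda\xi''$, we obtain

$$\Phi_k(\xi+\lambda\xi'')\le\Phi_k(\xi)-\lambda E[p_k\cdot\xi'']+o(\lambda).$$

This holds at every $\xi$. The continuous function $\lambda\mapsto\Phi_k(\xi+\lambda(\xi'-\xi))$ therefore has upper right Dini derivative at most $2E|\xi'-\xi|$ everywhere. The assertion follows by symmetry. □

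Call $X$ an *$M$-process* if $X(t)=z_0+\int_0^tv\,ds+B(t)$, where $z_0$ is the point fixed in Theorem 4.1, $v$ is progressively measurable, and $|v|\le M$. For such a process put

$$\hat v_k=E\Big[\frac1\Delta\int_{t_{k+1}}^{t_{k+2}}v\,dt\,\Big|\,\mathcal F_k\Big].$$

Girsanov's theorem on $[t_k,t_{k+2}]$ shows that, for bounded Borel $f$,

$$\Big|E\Big[\frac1\Delta\int_{t_{k+1}}^{t_{k+2}}f(X)\,dt\,\Big|\,\mathcal F_k\Big]-\kappa*f(X(t_k))\Big|\le C\sqrt\Delta\,\sup|f|. \tag{7.9}$$

Assume from now on that $K=\Delta^{-1/2}$ is an integer and $K\ge2$.

**Lemma 7.4.** *Let $X$ be an $M$-process, and let adapted controls $\beta_k$ satisfy*

$$E\big|\hat v_k-\kappa*\beta_k(X(t_k))\big|\le C\sqrt\Delta,\qquad0\le k\le K-2. \tag{7.10}$$

*Then the solution of (7.8) starting from $X(t_0)$ satisfies $E|z_K-X(t_K)|\le C\Delta^{3/4}$.*

*Proof.* For $l\le K$, the difference $X(t_l)-z_l$ equals, up to an error of at most $2M\Delta$,

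$$\begin{aligned}
&\sum_{k\le l-2}\Big(\int_{t_{k+1}}^{t_{k+2}}v\,dt-\Delta\hat v_k\Big)+\Delta\sum_{k\le l-2}\big(\hat v_k-\kappa*\beta_k(X(t_k))\big)\\
&\qquad+\Delta\sum_{k\le l-2}\big(\kappa*\beta_k(X(t_k))-\kappa*\beta_k(z_k)\big).
\end{aligned}$$

The even and the odd terms of the first sum each form a martingale difference sequence. Its mean norm is thus at most $C\Delta\sqrt K=C\Delta^{3/4}$. The second sum has mean norm at most $C\Delta$. The third has mean norm at most $C\sqrt\Delta\sum_{k<l}E|X(t_k)-z_k|$. Since $K\sqrt\Delta=1$, the discrete Gronwall lemma completes the proof. □

**Lemma 7.5.** *Let $N$ be a multiple of $K$, let $\theta\le\theta_0$, and let $[t_0,t_N]\subset[0,T+1]$. There is a finite set $\mathcal B_\Delta$ of selections, continuous if $V$ is, with the following property. Let $X$ be an $M$-process with*

$$E\int_{t_0}^{t_N}d(v,V(X))\,dt\le\Delta^{3/2}.$$

*Then every $M$-process $Z$ on $[0,t_0]$ can be continued to $t_N$, using on each $[t_k,t_{k+1})$ an $\mathcal F_k$-measurable feedback from $\mathcal B_\Delta$, so that*

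$$E|Z(t_N)-X(t_N)|\le2E|Z(t_0)-X(t_0)|+C\Delta^{1/4}. \tag{7.11}$$

*Proof.* Take $\zeta=X(t_N)$, and divide the $N$ steps into blocks of $K$ steps. Since $N\Delta\le1$, there are at most $\Delta^{-1/2}$ blocks.

We first consider $X$. The set $\{\kappa*\beta(x):\beta\in\mathcal S\}$ is convex and compact, with support function $H_\Delta(x,\cdot)$. Apply (7.9) to $H(\cdot,p)$ for a countable dense set of unit vectors $p$. It shows that the distance from $\hat v_k$ to this set at $x=X(t_k)$ is at most

$$C\sqrt\Delta+E\Big[\frac1\Delta\int_{t_{k+1}}^{t_{k+2}}d(v,V(X))\,dt\,\Big|\,\mathcal F_k\Big].$$

Measurable selection gives controls satisfying (7.10) on each block. For a block starting at index $l$, Lemmas 7.3 and 7.4 then yield

$$\Phi_l(X(t_l))\le\Phi_{l+K}(X(t_{l+K}))+C\Delta^{3/4}.$$

As $\Phi_N(X(t_N))=\Delta$, we conclude that

$$\Phi_0(X(t_0))\le C\Delta^{1/4}. \tag{7.12}$$

We now construct $Z$. Choose a ball that any $M$-process leaves before time $T+1$ with probability at most $\Delta$. By compactness of $\mathcal S$, there is a finite set $\mathcal B_\Delta$ such that each $\beta\in\mathcal S$ has a measurably chosen $\tilde\beta\in\mathcal B_\Delta$ with $|\kappa*\beta-\kappa*\tilde\beta|\le\Delta$ on that ball. If $V$ is continuous, continuous selections are dense in $\mathcal S$: mollify a selection and project the result onto $V(x)$. In that case $\mathcal B_\Delta$ can consist of continuous selections.

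At the start $l$ of a block, take an optimal control $(\beta_k)$ for $\Phi_l(Z(t_l))$, with trajectory $(z_k)$. On the first step, drive $Z$ by any element of $\mathcal B_\Delta$. For $l\le k\le l+K-2$, drive it on $[t_{k+1},t_{k+2})$ by the feedback $\tilde\beta_k$. The solution exists by [14].

By (7.9), condition (7.10) holds for $Z$ on this block. Optimality gives $\Phi_{l+K}(z_{l+K})=\Phi_l(Z(t_l))$, so Lemmas 7.3 and 7.4 yield

$$\Phi_{l+K}(Z(t_{l+K}))\le\Phi_l(Z(t_l))+C\Delta^{3/4}.$$

Summing over the blocks, we obtain

$$E|Z(t_N)-X(t_N)|\le\Phi_N(Z(t_N))\le\Phi_0(Z(t_0))+C\Delta^{1/4}.$$

Lemma 7.3 and (7.12) now give (7.11). □

*Proof of Theorem 4.1.* The last step is an Osgood type argument. Put $\Delta_i=2^{-8i}$. Let $\lambda_i$ be the largest multiple of $\Delta_i^{1/2}$ not exceeding $c/(i\log i)$. Fix $c$ so small that $\theta\le\theta_0$ for $\Delta=\Delta_i$, $N=\lambda_i/\Delta_i$, and all large $i$. For large $i$ we have $\lambda_i\ge c/(2i\log i)$, so $\sum_i\lambda_i=\infty$.

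Given a large $i_0$, let $i_1$ be the least index with $\sum_{i=i_0}^{i_1}\lambda_i\ge T$, and set $\eta=\Delta_{i_1}^{3/2}$. Extend $X$ to $[0,T+1]$ by any selection used as a feedback. Starting from $Z(0)=z_0$, apply Lemma 7.5 on consecutive intervals of lengths $\lambda_{i_1},\lambda_{i_1-1},\dots,\lambda_{i_0}$, in this order.

By (7.11), the mean error at the end of the interval with index $i$ is at most

$$C\sum_{j\ge i}2^{j-i}4^{-j}=2C\,4^{-i}.$$

The paths of $X-Z$ are $2M$-Lipschitz. Hence

$$E\sup_{t\le T}|X(t)-Z(t)|\le C\sum_{i\ge i_0}4^{-i}+2M\max_{i\ge i_0}\lambda_i,$$

which is less than $\delta$ for large $i_0$. The partition is the union of the grids used, and $\mathcal B$ is the union of the sets $\mathcal B_{\Delta_i}$. Neither depends on $X$ or on the stochastic basis. □

## 8. Proofs for section 5

Let $M=\sup|g|$. The next lemma follows the windowing method of [5, section 8] and holds for every $\sigma$.

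**Lemma 8.1.** *Under Assumptions 1 and 2, the map $V$ is continuous, and the following hold as $\epsilon\to0$.*

(i) *For each slow motion $z^\epsilon$ there is a process $X^\epsilon(t)=z_0+\int_0^tv\,ds+\sigma B_2(t)$, with $v$ progressively measurable and $|v|\le M$, such that, uniformly over the controls,*

$$E\sup_{t\le T}|X^\epsilon-z^\epsilon|+E\int_0^Td(v,V(X^\epsilon))\,dt\to0.$$

(ii) *Fix a partition $\{s_k\}$ and a finite set $\mathcal B$ of continuous selections. For $\mathcal F_{s_k}$-measurable $\beta_k\in\mathcal B$, write $\beta(t,\cdot)=\beta_k$ on $[s_k,s_{k+1})$. There are admissible controls such that, uniformly over these choices,*

$$E\sup_{t\le T}\Big|z^\epsilon(t)-z_0-\int_0^t\beta(s,z^\epsilon(s))\,ds-\sigma B_2(t)\Big|\to0. \tag{8.1}$$

*Proof.* Say that $(S,z)$ is *$\delta$-accurate* for a convex compact set $\mathcal K$ if, for all $y$,

$$\sup_uE\,d(A_S(u,y,z),\mathcal K)\le\delta(1+|y|^2),\qquad\sup_{v\in\mathcal K}\inf_uE|A_S(u,y,z)-v|\le\delta(1+|y|^2).$$

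Since $g$ is bounded, (2.3) and (2.4) provide for each $z$ an integer $S_z$ such that $(S_z,z)$ is $\delta$-accurate for $V(z)$. For fixed $S$, Gronwall's lemma gives

$$E|A_S(u,y,z)-A_S(u,y',z')|\le C_S(|y-y'|+|z-z'|).$$

Thus $(S_z,z')$ is $2\delta$-accurate for $V(z)$ for all $z'$ in a neighborhood $O_z$ of $z$. The same estimate lets us choose nearly minimizing controls from a countable family, measurably in $(y,z',v)$. Both accuracy inequalities can therefore be used conditionally at the start of a time window.

Concatenate $l$ windows, using convexity and the second moment bound for $y$. It follows that $(lS_z,z')$ is $C\delta$-accurate for $V(z)$, for all $l$ and all $z'\in O_z$. Here $C$ does not depend on $z$, $l$, or $\delta$. Let $l\to\infty$ and apply (2.3) and (2.4) at $z'$. The Hausdorff distance between $V(z)$ and $V(z')$ is then at most $C\delta$, so $V$ is continuous.

Choose $R$ so that $P(\sup_t|z^\epsilon(t)|>R)\le\delta$ for all $\epsilon$ and all controls. Cover the ball of radius $R$ by finitely many $O_z$, and let $S$ be a common multiple of the corresponding $S_z$. Then $(S,z)$ is $C\delta$-accurate for $V(z)$ whenever $|z|\le R$.

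Divide $[0,T]$ at the points $r_l=l\epsilon S$, and let $\bar A_l$ be the average of $g(u,y^\epsilon,z^\epsilon)$ over $[r_l,r_{l+1}]$. On this window compare $y^\epsilon$ with the solution frozen at $z^\epsilon(r_l)$ that has the same initial value, control, and noise. The slow variable moves by $O(\sqrt{\epsilon S})$ in $L^2$. By Gronwall's lemma, $\bar A_l$ differs from the frozen average by at most $C_S\sqrt\epsilon$ in mean. Moreover, $E|y^\epsilon(r_l)|^2\le C$ by Assumption 1. Hence, for every control,

$$E\,d\big(\bar A_l,V(z^\epsilon(r_l))\big)\le C\delta+C_S\sqrt\epsilon. \tag{8.2}$$

Likewise, a control can be chosen window by window so that

$$E\big|\bar A_l-\beta(r_l,z^\epsilon(r_l))\big|\le C\delta+C_S\sqrt\epsilon. \tag{8.3}$$

For (i), take $v=0$ on the first window and $v=\bar A_{l-1}$ on $[r_l,r_{l+1})$. Then $|X^\epsilon-z^\epsilon|\le C\epsilon S$. By (8.2) and uniform continuity of $V$ on balls, the expression in (i) has upper limit at most $C\delta$.

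For (ii), use (8.3) and uniform continuity of the elements of $\mathcal B$ on balls. The windows containing a point $s_k$ have total length $O(\epsilon S)$. The expression in (8.1) thus also has upper limit at most $C\delta$. Letting $\delta$ tend to zero sufficiently slowly with $\epsilon$ proves both statements. □

*Proof of Theorem 5.1.* Any two of the processes compared below differ by at most $2MT$. It is therefore enough to estimate first moments. Property (I) follows from Lemma 8.1(i) and Theorem 4.1.

To prove (II), fix $\delta>0$. A solution $z$ of (2.5) satisfies (4.1) for every $\eta$. Theorem 4.1 gives a solution $Z$ of (4.2) with $E\sup_t|z-Z|\le\delta$. The partition and the finite set of continuous selections do not depend on $z$. Construct $z^\epsilon$ by Lemma 8.1(ii), using the same random elements $\beta_k$.

We claim that $E\sup_t|z^\epsilon-Z|\to0$ uniformly in $z$. The argument is the one used by Gyöngy and Krylov [12]. Take any sequence $\epsilon_j\to0$ and any sequence of averaged solutions. The laws of the corresponding tuples $(z^{\epsilon_j},Z^j,B_2,(\beta^j_k)_k)$ are tight.

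In any weak limit, the third component is a Brownian motion for the joint filtration in which $\beta_k$ is revealed at time $s_k$. By (8.1) and continuity of the selections, the first two components both solve (4.2), with the same $\beta_k$ and the same noise. Pathwise uniqueness [14], applied on successive intervals, shows that they coincide. This proves the claim.

Since $\delta$ is arbitrary, (II) follows. Properties (I) and (II) imply (III) because $G$ is Lipschitz. □
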